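# A Short Proof of the Critical-Delay and Logarithmic-Scaling Theorem for Edge-Cloud Speculative Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge-cloud speculative decoding, the draft length balances the cost of a network round trip against the risk of drafting tokens that are rejected. Sun, Li, Chen, He and Guo proved that one draft token is optimal up to an explicit critical delay, and that every optimal length is $\Theta(\log d/\log(1/\alpha))$ for large delay $d$ and acceptance rate $\alpha$. We give a shorter, self-contained proof of their full theorem. Comparing an optimal length $k\ge2$ with its two neighbors shows that the optimal cost is of order $\alpha^{-k}$. That cost is also of order $d$, because the expected yield of a round is bounded. The same inequalities identify the critical delay. The argument uses no unimodality lemma, induction, differentiation or trial draft length. It gives the sharper form $k=\log d/\log(1/\alpha)+O(1)$, and its scaling part applies to cost curves that are not unimodal. We also shorten the concentration step in the same authors' regret theorem.

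## I. Introduction

Speculative decoding [2], [3] lets a small model propose several tokens, which a large model then checks in one pass. If the two models sit at opposite ends of a network link, each check costs a round trip. A slower link therefore favors longer drafts, although each extra token is less likely to be accepted than the one before it.

Sun et al. [1] quantify this effect in their Theorem 4, which they single out as their central result. It gives the exact delay at which a second draft token becomes worthwhile, and it shows that the optimal length grows logarithmically afterwards. Their proof first determines the shape of the whole cost curve and then estimates where the curve turns.

We ask three questions.

- *Q1: Can the theorem be proved without determining the shape of the cost curve?*
- *Q2: Which features of the model produce the logarithm?*
- *Q3: Does the same device shorten the analysis of the online algorithm in [1]?*

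Our approach is to estimate the optimal *cost*, which is easy, and to read the optimal *length* from it. The contributions are the following.

- *A short proof at full strength.* Two bounds on the optimal cost and two neighbor comparisons give every conclusion of [1, Theorem 4], with an additive error in place of the $\Theta$ estimate (Theorem 1).
- *Scaling without unimodality.* The scaling argument needs only a bounded expected yield and per-token costs between two positive constants (Proposition 1).
- *A shorter concentration step.* One application of Hoeffding's inequality controls the ratio estimator in [1, Theorem 6] (Theorem 2). The rest of that regret proof is standard.

Section II discusses earlier arguments, and Section III fixes the model. The main proof is in Section IV-A and depends on nothing after it. Section V treats the online algorithm, and Section VI concludes.

## II. Related Work

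Three lines of work are relevant. For each, we indicate what we borrow and what we avoid.

### A. Optimal Draft Length under Communication Cost

The only earlier proof of the complete theorem known to us is that of [1]. It introduces a function $H(k;d)$ with the sign of the cost difference between lengths $k+1$ and $k$. It computes $H$ in closed form and shows that $H$ increases, so that the smallest optimum is the first $k$ with $H\ge0$. For the upper bound, it constructs a trial length from an auxiliary constant and checks that $H$ is nonnegative there for large $d$.

Zheng and Yang [4] optimize an objective of the same form by continuous relaxation. They express the optimum through the lower branch of the Lambert $W$ function and round it. Multi-SPIN [5] also obtains a closed form by relaxation. To reach the theorem from the Lambert formula, one needs an expansion of $W_{-1}$ and a separate discrete comparison for the critical delay.

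Our proof needs neither the crossing function nor the relaxation.

### B. Unimodality and Marginal Stopping Rules

Several recent papers prove that throughput is unimodal in the draft length or tree size, and obtain a rule of stopping at the first unprofitable token [6]–[9]. The proof in CurveK [9, Proposition 1] is particularly short. It writes each throughput value as a convex combination of its predecessor and a marginal rate, and proceeds by induction.

These results can replace the unimodality lemma of [1], but the turning point must then still be located as a function of the delay. We use only the immediate half of such a rule: an optimum is no worse than its neighbors.

### C. Ratio Optimization and Estimation

Replacing a ratio $N/B$ by the difference $N-\lambda B$ is Dinkelbach's device [10]. Sun et al. use it for their Markov-channel extension, though not for their Theorem 4. Our neighbor inequalities are a discrete version of Charnov's marginal value theorem [11], and one of them is the stopping condition of [1, Corollary 1] evaluated at an optimum. In statistics, the same linearization underlies Fieller's method [12]. Section V combines it with the counting argument of Auer, Cesa-Bianchi and Fischer [13].

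None of these devices is new. Our contribution is the observation that the neighbor inequalities and crude bounds on the optimal cost already imply the entire theorem.

## III. System Model and Problem Formulation

We use the model of [1].

### A. Token Acceptance Model

Draft tokens are accepted independently with probability $\alpha\in(0,1)$. A round outputs the accepted prefix and one token from the target model. A draft of length $k\ge1$ thus has expected yield

$$
B(k)=1+\alpha+\cdots+\alpha^k<\frac1{1-\alpha}. \tag{1}
$$

### B. Cost-Per-Token Objective

Let $c_d>0$ and $c_v\ge0$ be the drafting and verification times per token, and let $d\ge0$ be the one-way delay. Put $a=c_d+c_v$. The duration of a round and the cost per token are

$$
N(k,d)=ak+2d+c_v,\qquad C(k,d)=\frac{N(k,d)}{B(k)}.
$$

A length is *optimal* if it minimizes $C(\cdot,d)$ over the positive integers.

The one-token cost $C(1,d)=(2d+c_d+2c_v)/(1+\alpha)$ is strictly increasing in $d$. The critical delay of [1] is the point at which it equals $a/\alpha^2$:

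$$
d_c=\frac{(c_d+c_v)(1+\alpha)}{2\alpha^2}-\frac{c_d+2c_v}{2},
\qquad C(1,d_c)=\frac a{\alpha^2}. \tag{2}
$$

## IV. Theoretical Results

We first prove the main theorem, which answers **Q1**. We then identify the constant term in the scaling law and turn to **Q2**. Implied constants in this section may depend on the model parameters, but not on $d$ or on the choice of optimal length.

### A. Phase Transition and Logarithmic Scaling

**Theorem 1 (Critical Delay and Logarithmic Scaling).** *For every $d\ge0$, the optimal lengths consist of one integer or two adjacent integers. Moreover:*

1. *Sub-critical regime. If $d<d_c$, the only optimal length is $1$.*
2. *Boundary. If $d=d_c$, the optimal lengths are exactly $1$ and $2$.*
3. *Post-transition regime. If $d>d_c$, every optimal length $k$ satisfies $k\ge2$ and*

$$
2\alpha(1-\alpha)\,d<a\,\alpha^{-k}\le\frac{2d+c_d+2c_v}{1+\alpha}. \tag{3}
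$$

*In particular, every optimal length satisfies*

$$
k=\frac{\log d}{\log(1/\alpha)}+O(1)\qquad(d\to\infty). \tag{4}
$$

*Proof.* By (1), $C(k,d)>(1-\alpha)(ak+2d)$. Hence $C(\cdot,d)$ attains a minimum $\lambda$, and

$$
2(1-\alpha)d<\lambda\le C(1,d). \tag{5}
$$

Let $k$ be optimal. The sequence $N(j,d)-\lambda B(j)$, $j\ge1$, is nonnegative and vanishes at $j=k$, so it cannot fall on leaving $k$ or rise on entering $k$. Its change from $j-1$ to $j$ is $a-\lambda\alpha^j$. Therefore

$$
\lambda\le a\alpha^{-(k+1)},\qquad\text{and}\qquad a\alpha^{-k}\le\lambda\ \text{ if }k\ge2. \tag{6}
$$

If $k'>k$ is also optimal, then $a\alpha^{-k'}\le\lambda\le a\alpha^{-(k+1)}$, so $k'=k+1$.

Suppose $d\le d_c$. By (2), (5) and (6), an optimal $k\ge2$ satisfies

$$
a\alpha^{-k}\le C(1,d)\le a\alpha^{-2},
$$

which forces $k=2$ and $d=d_c$. This proves part 1. At $d=d_c$, passing from length $1$ to length $2$ adds $a$ to the numerator and $\alpha^2$ to the denominator of a fraction equal to $a/\alpha^2$. The two lengths therefore tie, which proves part 2.

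Suppose $d>d_c$. If $1$ were optimal, then $\lambda=C(1,d)>a\alpha^{-2}$, contrary to (6). So $k\ge2$, and (6) reads $\alpha\lambda\le a\alpha^{-k}\le\lambda$. Inserting (5) gives (3), and taking logarithms gives (4). $\blacksquare$

The main saving is that the single inequality $a\alpha^{-k}\le C(1,d)$ does two jobs. For small delay it excludes all long drafts at once, which replaces the unimodality lemma. For large delay it is the logarithmic upper bound, which replaces the trial length.

**Remark 1 (Comparison with the original statement).** Theorem 1 contains the three regimes of [1, Theorem 4], including uniqueness, adjacency and the claim for every optimal selector. By (4), the ratio of $k$ to $\log d/\log(1/\alpha)$ tends to $1$. The original also has a clause for $d_c\le0$. That case never occurs, since $(1+\alpha)/\alpha^2>2$ gives $d_c>c_d/2$.

**Remark 2 (Single crossing).** The original statement assumes quasi-convexity and mentions that $C(k+1,d)-C(k,d)$ changes sign at most once. We used neither fact, but both are easy to recover. Given $i<j<l$, let $\mu=\max\{C(i,d),C(l,d)\}$. The sequence $N-\mu B$ has strictly increasing increments and is nonpositive at $i$ and $l$. It is therefore negative at $j$, that is, $C(j,d)<\mu$. In particular, $C(k+1,d)\ge C(k,d)$ implies $C(k+2,d)>C(k+1,d)$.

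### B. The Constant Term

Substituting (4) back into the cost narrows the optimum to two explicit candidates. This is an elementary large-delay counterpart of the Lambert formula in [4].

**Corollary 1 (Explicit Draft Length).** *Let*

$$
x(d)=\frac{\log\bigl(2(1-\alpha)d/a\bigr)}{\log(1/\alpha)}.
$$

*For all sufficiently large $d$, every optimal length is $\lfloor x(d)\rfloor$ or $\lceil x(d)\rceil$.*

*Proof.* The left inequality in (3) says that $k>x(d)-1$. Theorem 1 also gives $k\to\infty$ and $k=o(d)$, so $\lambda=N(k,d)/B(k)=(1+o(1))\,2(1-\alpha)d$. The second inequality in (6) now gives $k\le x(d)+o(1)$. Hence $|k-x(d)|<1$ for large $d$. $\blacksquare$

### C. General Acceptance and Cost Profiles

The measurements in [1] show that per-token costs vary with the draft length and that acceptance is only approximately geometric. The scaling argument tolerates both effects. Consider

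$$
N(k,d)=2d+t(k),\qquad B(k)=1+q_1+\cdots+q_k,
$$

where $t(k)>0$ is the computation time and $q_j>0$ is the probability that the first $j$ draft tokens are all accepted.

**Proposition 1 (Scaling without Unimodality).** *Assume that $B_\infty=1+\sum_jq_j$ is finite and that $0<a_-\le t(j)-t(j-1)\le a_+$ for all $j\ge2$. For all sufficiently large $d$, every optimal length $k$ satisfies*

$$
q_{k+1}\le\frac{a_+B_\infty}{2d},\qquad q_k\ge\frac{a_-}{2d+t(1)}. \tag{7}
$$

*Thus (4) holds if $q_j=\Theta(\alpha^j)$. If instead $q_j=\Theta(j^{-\gamma})$ with $\gamma>1$, then $k=\Theta(d^{1/\gamma})$.*

*Proof.* Since $t(k)\to\infty$ and $1\le B\le B_\infty$, the minimum cost $\lambda$ is attained and $2d/B_\infty\le\lambda\le2d+t(1)$. The increments of $N-\lambda B$ are $t(j)-t(j-1)-\lambda q_j$. As in (6), we get $\lambda q_{k+1}\le a_+$, and $\lambda q_k\ge a_-$ if $k\ge2$.

The first of these gives the first bound in (7). As $q_2>0$, that bound excludes $k=1$ for large $d$, so the second bound follows as well. Substituting the assumed orders of $q_j$ into (7) gives the remaining claims. $\blacksquare$

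Unimodality can fail under these hypotheses. For example, take $q_j=2^{-j}$ and round durations beginning $12,15,16$. The costs begin $8,\ 60/7,\ 128/15$, which rise and then fall.

The general law is therefore that an optimal draft ends where the prefix acceptance probability crosses a level of order $1/d$. The logarithm comes from inverting exponential decay. The power-law case quantifies the remark in [1] that heavier tails lead to faster growth.

## V. Online Learning Algorithm

We now answer **Q3** by applying the difference $N-\lambda B$ to observed data. This section is independent of Section IV.

### A. Bandit Formulation

The arms are the lengths $1,\dots,K$, and the horizon is $T\ge2$. Successive pulls of arm $k$ reveal i.i.d. pairs $(N_{k,i},A_{k,i})$ of durations and token counts, with

$$
0\le N_{k,i}\le N_{\max},\qquad 0<B_{\min}\le A_{k,i}\le A_{\max}.
$$

The two entries of a pair may be dependent. Define

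$$
C(k)=\frac{\mathbb E N_{k,1}}{\mathbb E A_{k,1}},\qquad
\widehat C_{k,n}=\frac{\sum_{i\le n}N_{k,i}}{\sum_{i\le n}A_{k,i}},\qquad
L=\frac{N_{\max}}{B_{\min}}+\frac{N_{\max}A_{\max}}{B_{\min}^2}.
$$

Our $K$ and $L$ are $K_{\max}$ and $L_{\max}$ in [1]. The gaps $\Delta_k=C(k)-\min_jC(j)$ lie in $[0,L]$. If arm $k_t$ is pulled in round $t$, the regret is $R(T)=\sum_{t\le T}\Delta_{k_t}$.

Put $\ell=\log(4KT^2)$ and $w(n)=\beta L\sqrt{\ell/n}$. The algorithm UCB-SpecStop [1] first pulls each arm once. It then always pulls an arm with the smallest index $\widehat C_{k,n}-w(n)$, where $n$ is the number of previous pulls of that arm.

### B. Regret Guarantee

We use Hoeffding's inequality [14]: if $Z_1,\dots,Z_n$ are independent, have mean zero and each lie in an interval of length $r$, then $\Pr(|\sum_iZ_i|\ge n\varepsilon)\le2e^{-2n\varepsilon^2/r^2}$ for every $\varepsilon>0$.

**Theorem 2 (Regret Bounds).** *For every $\beta\ge1/\sqrt2$,*

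$$
\mathbb E R(T)\le(4\beta^2\ell+2)\sum_{k:\Delta_k>0}\frac{L^2}{\Delta_k},
\qquad
\mathbb E R(T)\le\bigl(2\beta\sqrt\ell+2\bigr)L\sqrt{KT}.
$$

*Proof.* The variables $Z_i=N_{k,i}-C(k)A_{k,i}$ have mean zero and lie in $[-C(k)A_{\max},N_{\max}]$, an interval of length at most $B_{\min}L$. Also,

$$
|\widehat C_{k,n}-C(k)|=\frac{|\sum_{i\le n}Z_i|}{\sum_{i\le n}A_{k,i}}\le\frac{|\sum_{i\le n}Z_i|}{nB_{\min}}.
$$

By Hoeffding's inequality, this error exceeds $w(n)$ with probability at most $2e^{-2\beta^2\ell}\le1/(2KT^2)$. So, outside an event of probability at most $1/(2T)$, the error is at most $w(n)$ for all $k\le K$ and $n\le T$. The exceptional event contributes at most $\frac12\max_k\Delta_k$ to the expected regret.

Outside that event, the index of an optimal arm never exceeds $\min_jC(j)$. The index of arm $k$ after $n\ge1$ pulls is at least $C(k)-2w(n)$, so a further pull requires $\Delta_k\le2w(n)$. The number $m_k$ of pulls of arm $k$ after its first therefore satisfies

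$$
\Delta_k^2m_k\le4\beta^2L^2\ell. \tag{8}
$$

For the first bound, use $R(T)\le\sum_k\Delta_k(1+m_k)$, inequality (8), and $\Delta_k\le L^2/\Delta_k$ for positive gaps. For the second, the first pulls cost at most $L\min\{K,T\}\le L\sqrt{KT}$. By (8) and Cauchy–Schwarz, the other pulls cost

$$
\sum_k\Delta_km_k\le2\beta L\sqrt\ell\sum_k\sqrt{m_k}\le2\beta L\sqrt{\ell KT}.
$$

Adding the contribution of the exceptional event gives both bounds. $\blacksquare$

Since $\ell=O(\log(KT))$, these are the two rates of [1, Theorem 6]. The unspecified universal threshold on $\beta$ there can be taken to be $1/\sqrt2$.

## VI. Conclusion

The critical delay and the logarithmic scaling law of Sun et al. both follow from comparing an optimal draft with its neighbors and with the one-token draft. Beyond the transition, the optimal cost is comparable both to $\alpha^{-k}$ and to $d$, which determines $k$ up to a bounded additive error. Because the argument never examines the rest of the cost curve, it also gives scaling laws for irregular per-token costs and non-geometric acceptance.
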